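\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}[theo]{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\outcome}[1]{\langle #1\rangle}
\newcommand{\Uge}{U[k\succeq b]}
\newcommand{\Ugt}{U[k\succ b]}

\title{Credible Coalitions in Sequential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$-player sequential games with perfect information, pure
strategies, finitely many outcomes and no chance moves. A deviation of a
coalition is credible if all its members gain and none of them would then
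gain by departing from it alone. We prove that, when the preferences are
strict linear orders, there is always a Nash equilibrium from which no pair
of players has a credible deviation. This holds for every $n$, on finite trees
and on infinite trees with a Borel outcome function. It follows that every
such game with three players has a coalition-proof Nash equilibrium. This
consequence fails with four players, and with three players if ties are
allowed.

For finite games, we then determine exactly which families of coalitions
guarantee a Nash equilibrium immune to their credible deviations. Call a
coalition large if it has at least three members. For generic games, the
condition is that no large coalition lies on a cycle of the family. For strict
linear preferences, with outcomes possibly repeated among the leaves, the
large coalitions must in addition be pairwise disjoint. For preferences with
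ties, all coalitions of two or more players must be pairwise disjoint.
\end{abstract}

\section{Introduction}

Games with perfect information owe much of their place in economics and in
computer science to one fact: they have equilibria in pure strategies. Kuhn
proved this for finite trees \cite{Kuhn}. Through Borel determinacy
\cite{Martin}, it extends to infinite trees with finitely many outcomes
\cite{Mertens,LeRouxNash}, which model systems that interact for ever. These
theorems protect a strategy profile against one player at a time. They say
nothing about two players who talk to each other.

The most demanding remedy is Aumann's Strong Nash Equilibrium \cite{Aumann},
which resists all jointly profitable deviations. Brihaye, Geeraerts, Hallet
and Le~Roux \cite{BGHL} studied a dynamics in which coalitions perform such
deviations, and asked when it is sure to come to rest. For linear preferences
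their answer is complete, and restrictive. As soon as two players rank three
outcomes as $x\prec_1y\prec_1z$ and $y\prec_2z\prec_2x$, there is a game with
three leaves and no Strong Nash Equilibrium. In that game, however, the Nash
equilibrium is upset by an agreement that one of the two partners wants to
break at once. They mention, as an alternative solution concept, the
coalition-proof equilibria of Bernheim, Peleg and Whinston \cite{BPW}, which
disregard agreements of this kind.

This suggests turning their question around. Let us count a joint deviation
only if it is \emph{credible}, that is, if no member wants to leave it alone.
Instead of restricting how the preferences relate to one another, we ask:
\emph{against which coalitions does Kuhn's theorem survive?} Backward induction
does not answer this, because a coalition may use threats to hold its
agreement together.

\paragraph{Contribution}
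Throughout, strategies are pure, there are no chance moves, and the sets of
players and of outcomes are finite.
\begin{itemize}
\item In Section~\ref{sec:pairs} we show that Kuhn's theorem survives against
  \emph{all pairs at once}. Every finite or Borel sequential game with strict
  linear preferences has a Nash equilibrium from which no pair has a credible
  deviation (Theorem~\ref{thm:pairs}). Hence all such games with three players
  have a coalition-proof Nash equilibrium. A game with five leaves shows that
  three cannot be replaced by four (Theorem~\ref{thm:cpne}).
\item In Section~\ref{sec:structures} we consider an arbitrary family of
  admissible coalitions. We characterise, by forbidden patterns, the families
  for which an equilibrium always exists in each of three classes of finite
  games: generic games, games with strict linear preferences, and games with
  strict weak orders (Theorem~\ref{thm:structures}). The three answers are
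  different. The last one shows that the absence of ties is needed in
  Theorem~\ref{thm:pairs}.
\end{itemize}
In the language of \cite{BGHL}, these theorems say when the dynamics of
credible deviations is guaranteed to have a terminal profile. We do not claim
that this dynamics terminates.

\paragraph{Related works}
The closest work is \cite{BGHL}. Together with
\cite{LeRouxSPE,LeRouxPauly}, it characterises preferences that guarantee
strong, subgame perfect or Pareto-optimal equilibria in classes of sequential
games. We take from these papers the idea of looking for forbidden patterns,
and apply it to the coalitions. Our counter-examples are longer versions of the
stop-or-continue games of \cite{BGHL}. Building equilibria from winning
strategies in auxiliary Borel games, with a switch to a punishment after a
deviation, is an idea of Mertens and Neyman \cite{Mertens}; see also
\cite{LeRouxNash}.

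The notion of credibility is not new. With all coalitions admissible it gives
the semi-strong, or strongly coalition-proof, equilibria of Kaplan
\cite{Kaplan} and of Milgrom and Roberts \cite{MR}; see \cite{GT} for recent
work. Restricted families of coalitions appear in \cite{MR,CEK}.
Coalition-proofness has been studied under dominance conditions \cite{MW,MR},
in particular three-player games of coalition formation \cite{Moldovanu}, and
in game forms designed to represent a given effectivity function \cite{KP}.
The \emph{perfectly} coalition-proof equilibria of \cite{BPW,Peleg} are a
different notion. They only have to resist deviations that are themselves
subgame perfect, so backward induction provides one in every generic finite
game. To our knowledge, the existence of coalition-proof equilibria in the
strategic form of three-player sequential games with strict preferences was
not known, even for finite trees, and neither were Theorems~\ref{thm:pairs}
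and~\ref{thm:structures}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Sequential games}
We follow the notation of \cite{BGHL}, but allow the tree to be infinite.

\begin{mydef}
A \emph{sequential game} is a tuple
$G=\langle N,A,H,O,d,p,(\prec_i)_{i\in N}\rangle$ where:
\begin{itemize}
\item $N$, $A$ and $O$ are non-empty finite sets of \textbf{players},
  \textbf{actions} and \textbf{outcomes};
\item $H\subseteq A^*$ is a non-empty prefix-closed set of \textbf{nodes}. A
  \textbf{play} is a maximal branch of $H$, which is infinite or ends in a leaf;
\item $d$ gives the \textbf{owner} $d(h)\in N$ of each node $h$ that is not a
  leaf;
\item $p$ gives the outcome of each play;
\item each \textbf{preference} $\prec_i$ is a strict weak order on $O$: it is
  irreflexive and transitive, and its incomparability relation $\sim_i$ is
  transitive.
\end{itemize}
The game is \textbf{finite} if $H$ is finite. It is \textbf{Borel} if, for each
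$x\in O$, the infinite plays with outcome $x$ form a Borel subset of
$A^\omega$. It is \textbf{linear} if every $\prec_i$ is a strict linear order.
It is \textbf{generic} if it is finite and linear, and $p$ is injective.
\end{mydef}

Finite games are Borel. In a linear game, the same outcome may occur on many
plays, and $x\preceq_iy$ means $x\prec_iy$ or $x=y$. In examples, $i(G_1,G_2)$
is the game in which player $i$ chooses between $G_1$ and $G_2$, and an outcome
stands for a leaf. At a node of the form $i(x,G_2)$, we say that $i$
\emph{stops} or \emph{continues}.

A \textbf{strategy} $s_i$ of player $i$ selects a child of each of his nodes. A
\textbf{profile} $s=(s_i)_{i\in N}$ induces a play, whose outcome is written
$\outcome{s}$. We write $(s_{-j},r_j)$ for $s$ with the strategy of $j$ replaced
by $r_j$, and $G|_h$ and $s|_h$ for the subgame and the subprofile at node $h$.
The outcomes that a set $K\subseteq N$ can reach against $s$ form the non-empty
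set
\[
  \Out_K(s)=\{\outcome{t}\mid t_i=s_i\text{ for all }i\notin K\}.
\]
We abbreviate $\Out_{\{i\}}$ to $\Out_i$. A set $K$ of players \textbf{forces} a
set $W$ of plays if it has a joint strategy all of whose consistent plays are in
$W$. We use Borel determinacy \cite{Martin} in the following form: if the
infinite plays in $W$ form a Borel set, then either $K$ forces $W$ or
$N\setminus K$ forces its complement.

\paragraph{Equilibria}
A \textbf{coalition structure} $\C$ is a set of subsets of $N$, each with at
least two members. Single players may always deviate, so we let
$\C^+=\C\cup\{\{i\}\mid i\in N\}$.

\begin{mydef}
Let $s$ be a profile and let $\emptyset\neq J\subseteq N$. A
\textbf{$J$-response} to $s$ is a profile $t$ that agrees with $s$ outside $J$
and from which no member of $J$ can improve his outcome by changing his own
strategy alone. It is a \textbf{credible deviation} of $J$ if moreover
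$\outcome{s}\prec_j\outcome{t}$ for all $j\in J$. The profile $s$ is a
\textbf{$\C$-equilibrium} if no $J\in\C^+$ has a credible deviation from it.
When $\C$ is the set of all pairs, we call $s$ a \textbf{pair-proof
equilibrium}.
\end{mydef}

An $\{i\}$-response is a best response of $i$. Since $O$ is finite, the
$\emptyset$-equilibria are the Nash equilibria, and every $\C$-equilibrium is a
Nash equilibrium. We will often use the following immediate fact.
\begin{itemize}
\item[(R)] If $t$ is a $J$-response to $s$ and its play visits $h$, then $t|_h$
  is a $J$-response to $s|_h$ in $G|_h$, with the same outcome.
\end{itemize}

\textbf{Coalition-proof Nash equilibria} (CPNE) are defined by induction on the
number of players \cite{BPW}. With one player, they are the optimal strategies.
With more players, a profile $s$ is \emph{self-enforcing} if, for every non-empty
proper subset $J$ of $N$, its restriction to $J$ is a CPNE of the game obtained
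by fixing the strategies of the other players as in $s$. It is a CPNE if it is
self-enforcing and no self-enforcing profile is strictly better for all players.
Unfolding this definition, we see that with two players the CPNE are the
pair-proof equilibria, and with three players the self-enforcing profiles are
the pair-proof equilibria.

As an example, take the game $1(x,2(z,1(y,e)))$ with
$e\prec_1y\prec_1x\prec_1z$ and $e\prec_2x\prec_2z\prec_2y$. Its only subgame
perfect equilibrium has outcome $x$, and is not pair-proof. Indeed, the players
can agree on $z$, with Player~1 choosing $e$ at his last node, and neither then
gains by leaving the agreement.

Section~\ref{sec:pairs} deals with pairs, in Borel games.
Section~\ref{sec:structures} deals with arbitrary coalition structures, in
finite games.

\section{Pair-proof equilibria}\label{sec:pairs}

Our main result is the following.

\begin{theo}\label{thm:pairs}
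Every linear Borel game has a pair-proof equilibrium.
\end{theo}

By contrast, linear games with two players and three outcomes may lack a Strong
Nash Equilibrium when they are finite \cite{BGHL}, and a subgame perfect
equilibrium when they are Borel \cite{LeRouxSPE}.

We prove a stronger statement, in the form of an alternative. Give each player a
set of outcomes that satisfy him. Then either some equilibrium satisfies
everybody, or there is a \emph{certificate}: a non-empty set of players, each of
whom can be kept dissatisfied whatever credible help he seeks, and without
putting the players outside that set at risk. When all outcomes satisfy
everybody there is no certificate, and the theorem follows. We first define
certificates and prove two lemmas about them, for an arbitrary structure $\C$,
since they will serve again in Section~\ref{sec:structures}. We then establish
the alternative for pairs (Proposition~\ref{prop:pairs}).

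\paragraph{Certificates}
Fix a linear game and a coalition structure $\C$. An \textbf{aspiration} is a
tuple $U=(U_i)_{i\in N}$, where $U_i\subseteq O$ is upward closed for $\prec_i$
and may be empty. We write $U_J=\bigcap_{j\in J}U_j$. The aspiration $U[k,V]$ is
$U$ with $U_k$ replaced by $V$. We write $\Uge$ for it when
$V=\{x\mid b\preceq_kx\}$, and $\Ugt$ when $V=\{x\mid b\prec_kx\}$.

A profile $s$ \textbf{blocks} $J$ for $U$ if no $J$-response to $s$ has its
outcome in $U_J$. In particular, $s$ blocks $\{i\}$ if and only if
$\Out_i(s)\cap U_i=\emptyset$.

\begin{mydef}\label{def:cert}
Let $U$ be an aspiration and let $D\subseteq N$. A profile $s$ is
\textbf{$(J,D)$-safe} for $U$ if:
\begin{enumerate}[(i)]
\item $s$ blocks $J$; and
\item if $|J|\ge2$, every $j\in J\setminus D$ has a \textbf{guarantee}, that is,
  a strategy $r_j$ such that
  $\Out_{J\setminus\{j\}}(s_{-j},r_j)\subseteq U_j$. If $|J|=2$, we require
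  $s_j$ itself to be a guarantee.
\end{enumerate}
A \textbf{certificate} for $U$ at node $h$ consists of a non-empty set
$D\subseteq N$, its \textbf{support}, and of a profile $\sigma^i$ of $G|_h$ for
each $i\in D$, such that $\sigma^i$ is $(J,D)$-safe for $U$ whenever
$i\in J\in\C^+$.

The node $h$ is \textbf{feasible} for $U$ if $G|_h$ has a $\C$-equilibrium with
outcome in $U_N$. It is \textbf{settled} for $U$ if it is feasible for $U$ or has
a certificate for $U$.
\end{mydef}

For a given $U$, let $\Delta(x)=\{i\mid x\notin U_i\}$ be the set of players
dissatisfied with $x$. A leaf with outcome $x$ is always settled: it is feasible
if $\Delta(x)=\emptyset$, and otherwise it has a certificate with support
$\Delta(x)$.

We need two more terms. Let $w$ be a child of a node owned by $k$.
\begin{itemize}
\item The child $w$ is \textbf{attractive} for $U$ if it is feasible for $U$, or
  has a certificate for $U$ whose support omits $k$.
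\item Given $U$, the child $w$ is \textbf{capped at $b$} if it has a certificate
  for $\Ugt$ whose support contains $k$. We then write $\rho_w$ for the profile
  $\sigma^k$ of such a certificate. It blocks, for $\Ugt$, every $J\in\C^+$ that
  contains $k$.
\end{itemize}
Thus a child that is settled but not attractive for $\Ugt$ is capped at $b$.

\begin{lemma}\label{lem:path}
Let $x\in U_N$, and let $\pi$ be a path starting at $h$. Assume that $\pi$ is an
infinite play of $G|_h$ with outcome $x$, or that it ends at a node whose subgame
has a $\C$-equilibrium with outcome $x$. Assume also that, for each non-final
node $v$ of $\pi$, every child of $v$ outside $\pi$ is capped at some
$b\preceq_{d(v)}x$. Then $h$ is feasible for $U$.
\end{lemma}

\begin{proof}
Let $s$ follow $\pi$, play the given equilibrium at the end of $\pi$ if there is
an end, and play $\rho_w$ below each child $w$ that leaves $\pi$. Suppose that
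$J\in\C^+$ has a credible deviation, with outcome $y$. Its play cannot follow all
of $\pi$: in the first case because $y\ne x$, and in the second by (R). So it
leaves $\pi$ at a node owned by some $k\in J$, for a child $w$ capped at some
$b\preceq_kx$. All members of $J$ prefer $y$ to $x$, so $y\in\Ugt_J$. By (R), this
contradicts the fact that $\rho_w$ blocks $J$.
\end{proof}

The next lemma shows what is special about pairs. A player $k$ who is doing well
against $i$ will only keep an agreement with $i$ that gives him strictly more.

\begin{lemma}\label{lem:step}
Let $v$ be a node owned by $k$, let $b\in U_k$, and assume that every child of
$v$ is capped at $b$.
\begin{enumerate}[(1)]
\item If some child is feasible for $\Uge$, then $v$ is feasible for $U$.
\item Let a child $w_0$ have a certificate $(D_0,(\sigma_0^i)_{i\in D_0})$ for
  $\Uge$, with $k\notin D_0$. For $i\in D_0$, let $\sigma^i$ move from $v$ to
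  $w_0$, play $\sigma_0^i$ below $w_0$, and play $\rho_w$ below every other child
  $w$. If $i\in J\in\C^+$, and either $k\notin J$ or $J=\{i,k\}$, then $\sigma^i$
  is $(J,D_0)$-safe for $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Point (1) is Lemma~\ref{lem:path} for a path with one edge. For (2), suppose
first that $k\notin J$. The members of $J$ cannot alter the move at $v$, and $U$
and $\Uge$ agree on $J$, so safety is inherited from $\sigma_0^i$.

Now let $J=\{i,k\}$. Every $y'\in\Out_i(\sigma^i)=\Out_i(\sigma_0^i)$ satisfies
$y'\notin U_i$, because $\sigma_0^i$ blocks $\{i\}$. It also satisfies
$b\preceq_ky'$, by condition (ii) for $J$. In particular $\sigma^i_k$ is a
guarantee for $k$. Suppose that a $J$-response to $\sigma^i$ has an outcome
$y\in U_J$. By returning alone to $\sigma^i_k$, player $k$ would obtain some
$y'\in\Out_i(\sigma^i)$, so $b\preceq_ky'\preceq_ky$. Since $y\in U_i$ and
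$y'\notin U_i$, we have $y\neq y'$, hence $b\prec_ky$. Therefore
$y\in\Ugt_J\subseteq\Uge_J$. Whichever child the response visits, (R) contradicts
the fact that $\sigma_0^i$ or $\rho_w$ blocks $J$.
\end{proof}

\paragraph{The alternative for pairs}
Let now $\C$ be the set of all pairs. Definition~\ref{def:cert} then asks exactly
the following of each profile $\sigma^i$ of a certificate with support $D$:
\begin{itemize}
\item[(P1)] $i\in\Delta(x)\subseteq D$ for every $x\in\Out_i(\sigma^i)$;
\item[(P2)] $\sigma^i$ blocks $\{i,j\}$ for every $j\ne i$.
\end{itemize}
Note that if $U_k=\emptyset$, then no node is feasible and every support
contains $k$.

\begin{prop}\label{prop:pairs}
Let $G$ be a linear Borel game, and let $\C$ be the set of all pairs. Then every
node is settled for every aspiration.
\end{prop}

\begin{proof}
We argue by induction on $\sum_i|U_i|$, for all nodes at once. Suppose that a
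node $h$ is not settled for $U$. Let $S$ be the set of nodes that can be reached
from $h$ by a path whose nodes, including both ends, are all unsettled for $U$.
It contains $h$ and no leaf. An \emph{exit} is a settled child of a node of $S$.
We reach a contradiction by building a certificate at some node of $S$.

\medskip\noindent\emph{Step 1: the children of the nodes of $S$.}
Let $v\in S$ be owned by $k$. We claim that no child of $v$ is attractive for
$U[k,V]$, for any upward closed $V\subseteq U_k$. Otherwise, take the smallest
$V$ for which some child is attractive. It is not empty, by the note above; let
$b$ be its least element. Every child is settled for $\Ugt$ by the induction
hypothesis, and is not attractive for it by the choice of $V$. So every child is
capped at $b$, and Lemma~\ref{lem:step} shows that $v$ is settled for $U$. This
proves the claim, which has two consequences.
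\begin{enumerate}[(a)]
\item Every exit has a certificate for $U$ whose support contains the owner of
  its parent. We fix one such certificate for each exit.
\item If $v\in S$ is owned by $k$ and $U_k\neq\emptyset$, then every child of $v$
  is capped at the least element $b_k$ of $U_k$. This uses the induction
  hypothesis again.
\end{enumerate}
By (b) and Lemma~\ref{lem:path}, no infinite play that stays in $S$ has its
outcome in $U_N$.

\medskip\noindent\emph{Step 2: the support.}
Let $T$ be the tree made of $S$ and of the exits, which are its leaves. We give
each play of $T$ a label $\lambda\subseteq N$. A play that ends in an exit is
labelled by the support of the certificate of this exit. An infinite play with
outcome $x$ is labelled by $\Delta(x)$. All labels are non-empty, and the infinite
plays with a given label form a Borel set.

Choose $D\subseteq N$ minimal for inclusion such that, from \emph{some} node
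$u\in S$, the players of $N\setminus D$ force $\lambda\subseteq D$ in $T$. Such a
set exists since $N$ qualifies, and it is non-empty since the labels are. Fix $u$
and a forcing joint strategy $\tau$. Let $T'$ be the part of $T$, rooted at $u$,
that is consistent with $\tau$. We claim:
\begin{itemize}
\item[($*$)] For every non-empty $K\subseteq D$ and every node $w\in T'\cap S$,
  the players of $D\setminus K$ force $\lambda\cap K\ne\emptyset$ from $w$ in
  $T'$.
\end{itemize}
Indeed, if they do not, then by determinacy the other players force
$\lambda\cap K=\emptyset$ from $w$ in $T'$. These players then force
$\lambda\subseteq D\setminus K$ from $w$ in $T$, against the minimality of $D$.

Observe also that $U_j\ne\emptyset$ for each $j\notin D$, since otherwise every
label would contain $j$.

\medskip\noindent\emph{Step 3: the profiles.}
Let $i\in D$. By ($*$), the players of $D\setminus\{i\}$ have a joint strategy
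$\alpha$ that forces $i\in\lambda$ from $u$ in $T'$. Let $T_i$ be the part of $T'$
that is consistent with $\alpha$. All its plays satisfy $i\in\lambda\subseteq D$.

We define a profile $\sigma^i$ of $G|_u$, in which all unspecified moves are
arbitrary. On $T_i\cap S$, the players other than $i$ follow $\tau$ and $\alpha$.
Below an exit that belongs to $T_i$, we use the profile for $i$ in the certificate
of this exit. It remains to define $\sigma^i$ below each child $w\notin T_i$ of a
node of $T_i\cap S$. The owner of that node is some $j\ne i$.
\begin{itemize}
\item If $j\notin D$, then $w$ is capped at $b_j$ by (b), and we use $\rho_w$.
\item If $j\in D$, then $w\in T'$, and we use a profile that blocks $\{i,j\}$ for
  $U$, obtained as follows. If $w$ is an exit, (a) provides one. If $w\in S$, the
  players outside $\{i,j\}$ follow $\tau$ and the strategy given by ($*$) for
  $K=\{i,j\}$. Each exit that can then be reached has $i$ or $j$ in its support,
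  and below it we use the profile for that player. An $\{i,j\}$-response either
  enters such an exit, and then its outcome is not in $U_i\cap U_j$ by (R), or
  stays in $S$ for ever, and then its outcome dissatisfies $i$ or $j$.
\end{itemize}

We check (P1). A play that $i$ can obtain alone against $\sigma^i$ either stays in
$T_i\cap S$, and then its label is the set of dissatisfied players, or enters an
exit of $T_i$. In the second case we apply (P1) to the certificate of this exit,
whose support is included in $D$.

We check (P2). Suppose that an $\{i,j\}$-response to $\sigma^i$ has an outcome
$y\in U_i\cap U_j$. Its play cannot stay in $T_i\cap S$, because $y\in U_i$. By
(R), it cannot enter an exit of $T_i$. So it leaves $T_i$ at a node of $j$, for a
child $w$. By (R) again, $j\notin D$. By returning alone to $\sigma^i_j$, player
$j$ would obtain some $y'\in\Out_i(\sigma^i)$, and (P1) gives
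$y'\in U_j\setminus U_i$. Hence $y'\neq y$ and $b_j\preceq_jy'\prec_jy$. By (R),
this contradicts the fact that $\rho_w$ blocks $\{i,j\}$ for $U[j\succ b_j]$.

Thus $(D,(\sigma^i)_{i\in D})$ is a certificate for $U$ at $u$, although
$u\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Take $U_i=O$ for all $i$. No profile blocks a singleton, so there is no
certificate. By Proposition~\ref{prop:pairs}, the root is feasible.
\end{proof}

\paragraph{Coalition-proof equilibria}
We can now determine the number of players up to which a CPNE is guaranteed.

\begin{theo}\label{thm:cpne}
Every linear Borel game with at most three players has a CPNE. For every
$n\ge4$, some generic game with $n$ players has none.
\end{theo}

\begin{proof}
With one or two players, the first statement is Theorem~\ref{thm:pairs}. With
three players, that theorem says that self-enforcing profiles exist, and one that
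is best for Player~1 among them is a CPNE.

For the second statement, consider the game $1(x_0,2(x_1,3(x_2,4(z,e))))$ with
the preferences
\[
\begin{array}{ll}
\text{Player 1:} & e\prec z\prec x_0\prec x_1\prec x_2,\\
\text{Players 2 and 3:} & e\prec x_0\prec x_1\prec x_2\prec z,\\
\text{Player 4:} & e\prec x_0\prec x_2\prec z\prec x_1.
\end{array}
\]
Suppose that $s$ is a CPNE. Then it is pair-proof. Its outcome is not $e$ or $z$,
since Player~1 would stop. It is not $x_2$, since $\{3,4\}$ would deviate credibly
to $z$. It is not $x_1$ either. Indeed, Players 2 and~3 have the same preference
and could reach $x_2$, so moving to the best outcome that they can reach would be
a credible deviation. Hence $\outcome{s}=x_0$.

If Player~3 stops in $s$, then $\{1,2\}$ deviates credibly to $x_2$. So he
continues. Fix his strategy, and consider the remaining three-player game, whose
outcomes are $x_0,x_1,z,e$. Let Player~1 continue, Player~2 stop, and Player~4
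choose $e$. The outcome $x_1$ is the best one in that game for Players 1 and~4,
and Player~2 alone can only change it to $e$. So this profile is self-enforcing in
that game. All three players prefer it to $s$, a contradiction.

For $n>4$, add players who own no node. A CPNE of the new game would restrict to
a CPNE of the four-player game.
\end{proof}

\section{Arbitrary coalition structures}\label{sec:structures}

We turn to larger coalitions, and from now on all games are finite. Some large
coalitions can be added to the pairs at no cost, and some cannot. The boundary
depends on how many ties the game may contain, as summarised in
Table~\ref{tab:results}.

\begin{table}[ht]
\centering
\caption{Necessary and sufficient conditions on $\C$ for all games of a class to
have a $\C$-equilibrium (Theorem~\ref{thm:structures}).}
\label{tab:results}
\medskip
\begin{tabular}{ll}
\toprule
Games & Condition on $\C$\\
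\midrule
generic & no large coalition lies on a cycle\\
finite, linear & the same, and large coalitions are pairwise disjoint\\
finite, strict weak orders & all coalitions are pairwise disjoint\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Patterns}

A coalition of $\C$ is \textbf{large} if it has at least three members. A
\textbf{cycle} of $\C$ is a sequence $i_1,J_1,\dots,i_m,J_m$, with $m\ge2$, of
distinct players and distinct coalitions of $\C$ such that $i_t,i_{t+1}\in J_t$
for all $t$, where $i_{m+1}=i_1$. We say that $\C$ contains:
\begin{itemize}
\item the \textbf{cycle pattern} if some large coalition lies on a cycle;
\item the \textbf{contact pattern} if two distinct large coalitions intersect.
\end{itemize}
For instance, take disjoint teams, allow all pairs within each team, and add one
council made of one delegate from each team. This structure contains neither
pattern.

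Suppose that $\C$ does not contain the cycle pattern. Then two distinct coalitions
share at most one player, since otherwise they form a cycle and one of them is
large. For a large coalition $J$ and $k\in J$, let $B(J,k)$ be the smallest set of
players that includes $J\setminus\{k\}$ and includes every coalition of
$\C\setminus\{J\}$ that it meets. These are the players who lie \emph{beyond} $J$,
as seen from $k$. We have $k\notin B(J,k)$: otherwise a shortest chain of
coalitions of $\C\setminus\{J\}$ from $J\setminus\{k\}$ to $k$ would form a cycle
with $J$. Consequently:
\begin{itemize}
\item[(B)] $J$ is the only coalition that contains $k$ and meets $B(J,k)$.
\end{itemize}

In the absence of the patterns, the alternative of Section~\ref{sec:pairs} still
holds. The new difficulty is that, within a large coalition, a player $k$ can
threaten one member for the benefit of another, and so deprive him of his
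guarantee. We then add the threatened member to the support, together with the
players beyond him who are affected in turn. By (B), this enlargement never comes
back to $k$.

\begin{prop}\label{prop:structures}
Let $G$ be a finite linear game, and let $\C$ be a structure without the cycle
pattern. Assume that $G$ is generic or that $\C$ does not contain the contact
pattern. Then every node is settled for every aspiration.
\end{prop}

\begin{proof}
We argue from the leaves upwards. Leaves are settled. Let $v$ be a node owned by
$k$ whose children are settled for all aspirations, and fix an aspiration $U$.

\medskip\noindent\emph{Case 1: no child is attractive for $U$.}
Each child $w$ has a certificate $(D_w,(\sigma_w^i)_i)$ for $U$ with $k\in D_w$.
Let $D=\bigcup_wD_w$. For $i\in D$, choose a child $w(i)$ with $i\in D_{w(i)}$. Let
$\sigma^i$ move to $w(i)$, play $\sigma^i_{w(i)}$ there, and play $\sigma_w^k$
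below each other child $w$. Let $i\in J\in\C^+$. If $k\notin J$, then $J$ can reach
only the child $w(i)$, so $\sigma^i$ is $(J,D)$-safe. If $k\in J$, then
$\sigma^i|_w$ is $(J,D)$-safe for every child $w$. So $\sigma^i$ blocks $J$ by (R),
and each $j\in J\setminus D$ obtains a guarantee by combining his guarantees below
the children. This guarantee is $\sigma^i_j$ when $|J|=2$. Hence $v$ has a
certificate.

\medskip\noindent\emph{Case 2: some child is attractive for $U$.}
Let $V\subseteq U_k$ be the smallest upward closed set such that some child is
attractive for $U[k,V]$.

Suppose first that $V=\emptyset$. The attractive child is not feasible for
$U[k,\emptyset]$, so it has a certificate whose support omits $k$. No coalition
contains $k$ and meets this support, since $k$ cannot guarantee the empty set. By
moving to this child, we therefore obtain a certificate for $U$ at $v$.

Otherwise, let $b$ be the least element of $V$. No child is attractive for $\Ugt$,
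so every child is capped at $b$. For $E\subseteq N$, let $\Lg(E)$ be the set of
large coalitions that contain $k$ and meet $E$. By Lemma~\ref{lem:step}, $v$ is
settled unless both of the following hold, which we now assume:
\begin{enumerate}[(a)]
\item no child is feasible for $\Uge$;
\item if a child has a certificate for $\Uge$ whose support $E$ omits $k$, then
  $\Lg(E)\ne\emptyset$.
\end{enumerate}
Fix a child $w_0$ and a certificate for $\Uge$ at $w_0$ whose support $D_0$ omits
$k$. Let $\Lg=\Lg(D_0)$.

\smallskip
We claim that \emph{every other child $w$ has a certificate for $\Uge$ whose
support meets every $J\in\Lg$}. If $\C$ does not contain the contact pattern, then
$\Lg$ consists of the only large coalition $J$ that contains $k$. By (a), $w$ has a
certificate for $\Uge$. Its support contains $k\in J$, or meets $J$ by (b). Suppose
instead that $G$ is generic. At a node below which $b$ does not occur, $\Uge$ and
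$\Ugt$ have the same certificates. As $w_0$ is not attractive for $\Ugt$, the
outcome $b$ occurs below $w_0$, and hence not below $w$. So the certificate that
caps $w$ at $b$ is a certificate for $\Uge$, and its support contains $k$. This
proves the claim.

\smallskip
Write $(D_w,(\sigma_w^i)_i)$ for these certificates, including the one fixed at
$w_0$, and let
\[
  B=\bigcup_{J\in\Lg}B(J,k),
  \qquad
  D=D_0\cup\Bigl(B\cap\bigcup_wD_w\Bigr).
\]
Then $k\notin D$. For $i\in D$, choose a child $w(i)$ with $i\in D_{w(i)}$, taking
$w(i)=w_0$ if $i\in D_0$. The profile $\sigma^i$ moves to $w(i)$ and plays
$\sigma^i_{w(i)}$ there. Below another child $w$ it plays as follows. If $i$
belongs to some $J\in\Lg$, which is then unique, it plays $\sigma_w^{i'}$ for some
$i'\in J\cap D_w$. Otherwise it plays $\rho_w$.

Let $i\in J\in\C^+$. We check that $\sigma^i$ is $(J,D)$-safe for $U$.
\begin{itemize}
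\item Suppose that $k\notin J$. Then $J$ can reach only the child $w(i)$, so
  $\sigma^i$ is $(J,D_{w(i)})$-safe for $U$. It suffices to see that
  $J\cap D_{w(i)}\subseteq D$. This is clear if $i\in D_0$. Otherwise $i\in B$,
  and then $J\subseteq B$ because $J\notin\Lg$.
\item Suppose that $J=\{i,k\}$. By (B), $i\notin B$. So $i\in D_0$, and $i$ belongs
  to no coalition of $\Lg$. Thus $\sigma^i$ is the profile of
  Lemma~\ref{lem:step}(2), which is $(J,D_0)$-safe and hence $(J,D)$-safe.
\item Suppose that $J$ is large and contains $k$. Then $J\in\Lg$, by definition if
  $i\in D_0$ and by (B) if $i\in B$. So, for every child $w$, the profile
  $\sigma^i|_w$ is $(J,D_w)$-safe for $\Uge$. A player $j\in J\setminus D$ other
  than $k$ lies in $B$, hence in no $D_w$, and he combines his guarantees below the
  children. Player $k$ secures at least $b$ by moving to $w_0$ and using his
  guarantee there. This gives condition (ii). It also shows that every
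  $J$-response gives $k$ at least $b$. A $J$-response with outcome in $U_J$ would
  therefore have its outcome in $\Uge_J$, which (R) excludes.
\end{itemize}
Hence $(D,(\sigma^i)_{i\in D})$ is a certificate for $U$ at $v$.
\end{proof}

\subsection{The characterisation}

\begin{theo}\label{thm:structures}
Let $\C$ be a coalition structure on a finite set $N$, and consider the games with
set of players $N$.
\begin{enumerate}[(1)]
\item All generic games have a $\C$-equilibrium if and only if $\C$ does not contain
  the cycle pattern.
\item All finite linear games have a $\C$-equilibrium if and only if $\C$ contains
  neither the cycle pattern nor the contact pattern.
\item All finite games, with strict weak orders as preferences, have a
  $\C$-equilibrium if and only if the coalitions of $\C$ are pairwise disjoint.
\end{enumerate}
\end{theo}

\begin{proof}
\fbox{(1) and (2), if} Apply Proposition~\ref{prop:structures} at the root with
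$U_i=O$ for all $i$. There is no certificate for this aspiration, so the root is
feasible.

\medskip\noindent\fbox{(3), if} Partition $N$ into \emph{blocks}: the coalitions of
$\C$, and the singletons of the remaining players. For a block $K$, call a play
\emph{$K$-good} if it is induced by a profile from which neither $K$ nor any single
member of $K$ has a credible deviation. Against any joint strategy of
$N\setminus K$, the game among the members of $K$ has a Nash equilibrium, by
backward induction. Among these equilibria, one that is best for a fixed member of
$K$ induces a $K$-good play. So $N\setminus K$ cannot force the plays that are not
$K$-good, and by determinacy $K$ forces the $K$-good plays.

Let all blocks use such forcing strategies. The resulting play $\pi$ is $K$-good for
every block $K$; let $s^K$ be a profile that witnesses this. Let $s$ follow $\pi$,
and agree with $s^K$ below each child that leaves $\pi$ at a node owned by a member
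of $K$. Any deviation of $K$, or of one of its members, has the same outcome against
$s$ as against $s^K$. So $s$ is a $\C$-equilibrium.

\medskip\noindent\fbox{(1), only if} Suppose that $\C$ contains the cycle pattern.
We first find a cycle
\[
  \ell_1,K_1,\ell_2,\dots,\ell_r,K_r,\ell_{r+1},J \qquad(r\ge1)
\]
and a player $i\in J$ who belongs to none of $K_1,\dots,K_r$. If two distinct
coalitions share two players, name them $J$ and $K_1$ so that $J\not\subseteq K_1$,
and take $i\in J\setminus K_1$. Otherwise, take a shortest cycle through a large
coalition $J$, and any $i\in J\setminus\{\ell_1,\ell_{r+1}\}$. Suppose that
$i\in K_t$, with $t$ least. Then $t<r$, because $K_r\cap J=\{\ell_{r+1}\}$, and $i$
differs from $\ell_1,\dots,\ell_t$. So $\ell_1,K_1,\dots,\ell_t,K_t,i,J$ is a
shorter cycle, a contradiction.

Consider the generic game
\[
  i\bigl(x_0,\ \ell_1(x_1,\ \dots\ \ell_r(x_r,\ \ell_{r+1}(z,e))\dots)\bigr).
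\]
All players except $i$ have the preference $e\prec x_0\prec\dots\prec x_r\prec z$,
and $i$ has the preference $e\prec z\prec x_0\prec\dots\prec x_r$. We show that
every profile $s$ admits a credible deviation.
\begin{itemize}
\item If $\outcome{s}$ is $e$ or $z$, then $i$ gains by stopping.
\item Let $\outcome{s}=x_t$ with $t\ge1$. Since $K_t$ contains $\ell_t$ and
  $\ell_{t+1}$, it can reach $x_{t+1}$, or $z$ if $t=r$. Its members all have the
  same preference, so moving to the best outcome that they can reach is a credible
  deviation.
\item Let $\outcome{s}=x_0$. Suppose that some $\ell_t\notin J$ with $t\le r$ stops
  in $s$, and take the least such $t$. Then $J$ obtains $x_t$ by continuing at all
  its nodes. If there is no such $t$, let $t\le r$ be the greatest index with
  $\ell_t\in J$. Then $J$ obtains $x_t$ by letting $\ell_t$ stop, $\ell_{r+1}$ choose
  $e$, and its other members continue. In both cases all members of $J$ prefer $x_t$
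  to $x_0$, and a member acting alone can only change the outcome to $e$ or to some
  $x_{t'}$ with $t'<t$. So the deviation is credible.
\end{itemize}

\noindent\fbox{(2), only if} By (1), we may assume that $\C$ contains the contact
pattern but not the cycle pattern. So there are large coalitions $J$ and $J'$ with
$J\cap J'=\{k\}$. Take distinct $i,j\in J\setminus\{k\}$ and distinct
$i',j'\in J'\setminus\{k\}$, and consider the game
\[
  i\Bigl(x_0,\ i'\bigl(x_1,\ k(\,j(z,y),\ j'(z',y)\,)\bigr)\Bigr).
\]
All players have the preference $x_0\prec x_1\prec y\prec z\prec z'$, except that
$i$ moves $z$ to the bottom and $i'$ moves $z'$ to the bottom. Let $s$ be a profile.
If its outcome is $y$, then $j$ or $j'$ gains by deviating. If it is $z$, then $i$
gains by stopping, and if it is $z'$, then $i'$ does.

Let $\outcome{s}=x_1$. The coalition $J'$ lets $i'$ continue, $k$ move to the node of
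$j$, and $j'$ choose $y$. The outcome is $z$ or $y$, and all members of $J'$ prefer
both to $x_1$. Acting alone, $k$ can only change it to $y$, and $i'$ to $x_1$, while
the other members of $J'$ have no influence. So the deviation is credible.

Let $\outcome{s}=x_0$. If $i'$ stops in $s$, then $i$ gains by continuing. Otherwise,
$J$ lets $i$ continue, $k$ move to the node of $j'$, and $j$ choose $y$. The outcome
is $z'$ or $y$, and this deviation is credible for the same reasons.

\medskip\noindent\fbox{(3), only if} Suppose that two distinct coalitions $J$ and $J'$
intersect. By (1), we may assume that $J\cap J'=\{k\}$. Take $i\in J\setminus\{k\}$
and $i'\in J'\setminus\{k\}$, and consider the game $i(x_0,i'(x_1,k(z,z')))$. All
players have the preference $x_0\prec x_1\prec z\sim z'$, except that $i$ moves $z$
strictly to the bottom and $i'$ does the same with $z'$. At outcome $z$ player $i$
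gains by stopping, and at outcome $z'$ player $i'$ does. At outcome $x_1$, the
coalition $J'$ deviates credibly to $z$. At outcome $x_0$, player $i$ gains by
continuing if $i'$ stops, and otherwise $J$ deviates credibly to $z'$.
\end{proof}

We end with the case where coalitions are limited only by their size. It shows that
neither `pair' nor `linear' can be relaxed in Theorem~\ref{thm:pairs}, and that
`linear' is also needed in the first part of Theorem~\ref{thm:cpne}.

\begin{cor}
Let $|N|\ge3$ and $c\ge1$, and let $\C$ consist of all subsets of $N$ with at least
$2$ and at most $c$ members.
\begin{enumerate}[(1)]
\item The following are equivalent: $c\le2$; all linear Borel games have a
  $\C$-equilibrium; all generic games have a $\C$-equilibrium.
\item All finite games with strict weak orders have a $\C$-equilibrium if and only if
  $c=1$. In particular, some finite three-player game with ties has no CPNE.
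\end{enumerate}
\end{cor}

\begin{proof}
For (1), Theorem~\ref{thm:pairs} covers $c\le2$. If $c\ge3$, a triple and one of its
pairs form the cycle pattern, and Theorem~\ref{thm:structures}(1) applies. Point (2)
follows from Theorem~\ref{thm:structures}(3), since $\C$ is empty when $c=1$ and
contains two intersecting pairs when $c\ge2$, and since every CPNE of a three-player
game is pair-proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Aumann} R.~J. Aumann. Acceptable points in general cooperative $n$-person
games. In \emph{Contributions to the Theory of Games IV}, Princeton University Press,
1959.

\bibitem{BPW} B.~D. Bernheim, B.~Peleg and M.~D. Whinston. Coalition-proof Nash
equilibria I: Concepts. \emph{Journal of Economic Theory} 42(1):1--12, 1987.

\bibitem{BGHL} T.~Brihaye, G.~Geeraerts, M.~Hallet and S.~Le~Roux. Dynamics and
coalitions in sequential games. In \emph{GandALF 2017}, EPTCS. arXiv:1709.02100.

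\bibitem{CEK} B.~Caskurlu, O.~Ekici and F.~E. Kizilkaya. On existence of equilibrium
under social coalition structures. arXiv:1910.04648.

\bibitem{GT} I.~Geffner and M.~Tennenholtz. Strengthening Nash equilibria.
arXiv:2312.14745.

\bibitem{Kaplan} G.~Kaplan. \emph{Sophisticated outcomes and coalitional stability}.
M.Sc.\ thesis, Tel Aviv University, 1992.

\bibitem{KP} H.~Keiding and B.~Peleg. Representation of effectivity functions in
coalition proof Nash equilibrium: a complete characterization. \emph{Social Choice and
Welfare} 19, 2002.

\bibitem{Kuhn} H.~W. Kuhn. Extensive games and the problem of information. In
\emph{Contributions to the Theory of Games II}, Princeton University Press, 1953.

\bibitem{LeRouxNash} S.~Le~Roux. Infinite sequential Nash equilibrium. \emph{Logical
Methods in Computer Science} 9(2), 2013. arXiv:1302.3973.

\bibitem{LeRouxSPE} S.~Le~Roux. Infinite subgame perfect equilibrium in the Hausdorff
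difference hierarchy. arXiv:1505.06320.

\bibitem{LeRouxPauly} S.~Le~Roux and A.~Pauly. Equilibria in multi-player
multi-outcome infinite sequential games. arXiv:1401.3325.

\bibitem{Martin} D.~A. Martin. Borel determinacy. \emph{Annals of Mathematics}
102(2):363--371, 1975.

\bibitem{Mertens} J.-F. Mertens. Repeated games. In \emph{Proceedings of the
International Congress of Mathematicians (Berkeley, 1986)}, American Mathematical
Society, 1987.

\bibitem{MR} P.~Milgrom and J.~Roberts. Coalition-proofness and correlation with
arbitrary communication possibilities. \emph{Games and Economic Behavior}
17:113--128, 1996.

\bibitem{Moldovanu} B.~Moldovanu. Coalition-proof Nash equilibria and the core in
three-player games. \emph{Games and Economic Behavior} 4:565--581, 1992.

\bibitem{MW} D.~Moreno and J.~Wooders. Coalition-proof equilibrium. \emph{Games and
Economic Behavior} 17:80--112, 1996.

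\bibitem{Peleg} B.~Peleg. On perfectly coalition-proof Nash equilibria. In
M.~Majumdar, editor, \emph{Equilibrium and Dynamics: Essays in Honour of David Gale},
Macmillan, 1992.

\end{thebibliography}

\end{document}
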